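\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Nearly optimal output consensus for linear systems:\\
Nonlinear memoryless feedback on any connected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much control energy is lost when output
controllable linear agents, which shall agree on their outputs at a given time,
are confined to a sparse graph. The optimal feedback law is known to need the
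complete graph and, in general, the relative states. We show that the loss can
be made arbitrarily small without giving the agents memory or a communication
channel. For identical agents on any connected undirected graph and any
$\eps>0$, we construct a nonlinear time-varying feedback of the current state
differences between neighbors whose cost is at most $1+\eps$ times the optimum
from every initial state. For three or more such agents, output differences are
enough, with an extra cost of at most $\eps$ times the squared initial
disagreement, if and only if $CB\neq0$. We also give versions of the
constructions for non-identical agents and, under stabilizability, for quadratic
costs over an infinite horizon. Measurements are assumed to be exact.
\end{abstract}

\section{Introduction}

We consider linear agents whose outputs shall coincide at a prescribed time,
with as little control energy as possible. Thunberg and Hu~\cite{TH} solved this
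problem with no restriction on the information available to the agents. For
identical agents, their optimal law is a time-varying memoryless feedback in
which every agent measures its state relative to every other agent. Relative
outputs suffice if $\ker(C)$ is $A$-invariant. They concluded that every
incomplete graph is suboptimal, and asked when the problem can be solved with
relative outputs alone. This leaves open what the best cost is when the graph
and the sensors are given.

Most work on prescribed graphs concerns linear laws. Cao and Ren~\cite{CR}
optimize the Laplacian for single integrators and are also led to the complete
graph. Zhang and Hu~\cite{ZH} bound the energy of a Riccati based protocol by
$\kappa^2/(2\kappa-1)$ times the topology free optimum, where $\kappa$ is the
ratio between the largest and the smallest nonzero Laplacian eigenvalues. Jiao,
Trentelman and Camlibel~\cite{JTC} design distributed laws with a guaranteed
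quadratic cost. Shin et al.~\cite{Shin} approach the centralized cost of a
networked regulator by letting each agent see further and further into the
graph.

Another line of research lets the controllers signal to each other through the
plant. This idea is behind Witsenhausen's example~\cite{W}, where nonlinear laws
beat linear ones. Bismut~\cite{Bi} and Sandell and Athans~\cite{SA} observed
that information can be hidden in control perturbations of negligible cost; see
also~\cite{KHY,AM} for decentralized controllability and stabilization. The
earlier result closest to ours is that of Miller and Davison~\cite{MD}, who
recover nearly optimal centralized LQR performance with decentralized linear
periodic controllers. Those controllers are dynamic, and use their memory to
decode and hold the messages. Time-varying output feedback has also been studied
as a means of stabilization~\cite{Co,Br}.

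Here the agents have no memory. The input of an agent is a function of the time
and of its current differences to its neighbors. We show that, for output
controllable agents, the infimum of the cost over such laws is the topology free
optimum on every connected undirected graph. For identical agents that measure
relative states, one law is within a factor $1+\eps$ of the optimum from all
initial states. If only relative outputs are measured and there are at least
three identical agents, there is a dichotomy. When $CB\neq0$, the extra cost can
be made smaller than $\eps$ times the squared initial disagreement, with no
observer and no minimum phase or invariance condition. When $CB=0$, no Lipschitz
law reaches consensus with finite energy, except from a null set of initial
states. On an incomplete graph, linear or continuously differentiable laws
cannot achieve these bounds for small $\eps$.

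The theoretical contribution is an approximation theorem for decentralized
linear systems, Theorem~\ref{thm:approx}. It approximates the \emph{inputs} of a
centralized law in $L^2$, uniformly over normalized initial states. This is what
preserves the energy; approximating the trajectories alone would not. The
construction lets thin combs slide along a measured coordinate, each comb
carrying a guess of an unmeasured quantity. From every initial state, the
coordinate spends most of its time trapped behind a tooth whose guess is nearly
right.

These are results on achievable cost. The laws are designed with knowledge of
the whole system, and they use a common clock and exact measurements. Their
Lipschitz constants are large, and we make no claim about robustness to noise.

\section{Preliminaries}\label{sec:prel}

There are $N\geq2$ agents with the dynamics
\[
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\R^p .
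\]
They are \emph{identical} if they share one triple $(A,B,C)$. The stacked states
and inputs are $x$ and $u$. The agents are the nodes of an undirected graph, and
$j\sim i$ means that $i$ and $j$ are neighbors. Given weights $a_i>0$ and a time
$T>t_0$, let
\[
R=\operatorname{diag}(a_1I,\dots,a_NI),\qquad
J(u)=\int_{t_0}^Tu^\top Ru\,dt .
\]
Put $H_i(t)=C_ie^{A_i(T-t)}B_i$. Until Section~\ref{sec:inf}, every agent is
assumed to be output controllable, that is, $W_i(t)=\int_t^TH_iH_i^\top ds$ is
positive definite for $t<T$.

The \emph{predicted output} $z_i=C_ie^{A_i(T-t)}x_i$ satisfies $\dot z_i=H_iu_i$
and $z_i(T)=y_i(T)$. Hence $\zeta=(z_2-z_1,\dots,z_N-z_1)$ obeys an equation
\begin{equation}\label{eq:zeta}
\dot\zeta=\cH(t)u ,
\end{equation}
and output consensus at time $T$ means $\zeta(T)=0$. The matrix
$\cW(t)=\int_t^T\cH R^{-1}\cH^\top ds$ is positive definite for $t<T$. The
projection theorem~\cite{Lu} gives the topology free solution.

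\begin{thm}[cf.\ \cite{TH}]\label{thm:free}
The least cost of reaching $\zeta(T)=0$ from $\zeta$ at time $t<T$ is
$V(t,\zeta)=\zeta^\top\cW(t)^{-1}\zeta$. It is attained by the feedback
\begin{equation}\label{eq:opt}
u=-R^{-1}\cH(t)^\top\cW(t)^{-1}\zeta .
\end{equation}
Let $u^*$ be the optimal input from a given initial state and $J^*=J(u^*)$.
Every input that reaches output consensus at time $T$ from that state satisfies
\begin{equation}\label{eq:pyth}
J(u)=J^*+J(u-u^*).
\end{equation}
For identical agents, \eqref{eq:opt} reads
\begin{equation}\label{eq:optid}
u_i=H^\top W^{-1}Ce^{A(T-t)}\sum_{j=1}^N\frac{a_j}{a_1+\dots+a_N}(x_j-x_i).
\end{equation}
\end{thm}

Let $\mathcal N$ be the subspace of states from which the uncontrolled agents
have equal outputs at all times. The \emph{disagreement} $\xi$ is the orthogonal
projection of $x$ onto $\mathcal N^\perp$, written in an orthonormal basis. For
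identical agents, $|\xi|^2\leq\sum_i|x_i-\bar x|^2$, where $\bar x$ is the mean
state. Since $\mathcal N$ is invariant under the uncontrolled dynamics,
\begin{equation}\label{eq:sys}
\dot\xi=\cA\xi+\cB u=\cA\xi+\sum_i\cB_iu_i .
\end{equation}
The differences $y_j-y_i$ are linear functions of $\xi$, and \eqref{eq:sys} is
observable from them. Also $\zeta$ is a linear function of $\xi$, with
coefficients that are continuous in $t$.

In the rest of this section, \eqref{eq:sys} stands for any linear system on a
compact interval $I$, with $\cA$ constant and $\cB=\cB(t)$ continuous. This
includes \eqref{eq:zeta}. A \emph{law} is a feedback $u=F(t,\xi)$ that is
Lipschitz in $\xi$ uniformly in $t$, is continuous apart from jumps at finitely
many times, and satisfies
\[
F(t,2\xi)=2F(t,\xi).
\]
Let $u_F(\cdot\,;\xi_0)$ be the closed loop input from the initial state
$\xi_0$. Limits of laws are taken in the pseudometric
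\[
d(F,G)=\sup_{\xi_0\neq0}
\frac{\|u_F(\cdot\,;\xi_0)-u_G(\cdot\,;\xi_0)\|_{L^2(I)}}{|\xi_0|}.
\]
A \emph{unit solution} of $G$ is a solution of the closed loop with $u=G$,
defined on a subinterval of $I$, along which $|\xi|\leq1$. We say that $G$
\emph{imitates} $F$ within $\eps$ if $\int|G-F|^2(t,\xi(t))\,dt\leq\eps^2$ along
every unit solution of $G$.

\begin{lem}\label{lem:basic}
Let $F$ be a law.
\begin{enumerate}
\item[(i)] If $G_n$ imitates $F$ within $\eps_n\to0$, then $G_n\to F$.
\item[(ii)] Given finitely many times, $F$ is a limit of continuous laws
$\theta(t)F$, where the scalar function $\theta$ vanishes near these times.
\item[(iii)] If $I$ is cut into finitely many intervals and $G_n\to F$ on each
of them, then $G_n\to F$ on $I$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\xi_F$ and $\xi_n$ be the solutions of $F$ and $G_n$ from $\xi_0$. By
Gronwall's inequality there is a $c\geq1$, depending only on $F$ and the system,
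such that $|\xi_F|\leq c|\xi_0|$, and $|\xi_n-\xi_F|\leq c\eps_n$ as long as
$|\xi_n|\leq1$. If $1/(4c)\leq|\xi_0|\leq1/(2c)$ and $c\eps_n<1/2$, then $\xi_n$
never leaves the unit ball, and the two inputs differ by $O(\eps_n)$ in $L^2$.
Every other $\xi_0\neq0$ is brought to this range by a power of $2$.

(ii) Take $\theta$ continuous with values in $[0,1]$, zero near the given times
and the jumps of $F$, and equal to $1$ outside a set of small measure. Then
apply (i).

(iii) On each interval the final state is a bounded linear function of the
initial state and the input, and $u_F$ is Lipschitz in the initial state. The
claim follows by induction over the intervals.
\end{proof}

We now introduce the main building block. Fix a continuous law $F$ and a row
vector $\ell$ with $|\ell|=1$, and write
\begin{equation}\label{eq:phi}
\phi=\ell\xi,\qquad \beta(t)=\ell\cB(t),\qquad
w(t,\xi)=\ell\cA\xi+\beta(t)F(t,\xi).
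\end{equation}
Under any law $G$ we have $\dot\phi=w+\beta(G-F)$. For an integer $k\geq3$,
define the \emph{comb}
\[
\chi_k(s)=\max\bigl\{0,\,1-k\operatorname{dist}(k\log_2|s|,\mathbb Z)\bigr\},
\qquad \chi_k(0)=0 .
\]
It satisfies $\chi_k(2s)=\chi_k(s)$ and, almost everywhere,
$|\chi_k'(s)|\leq2k^2/|s|$. On any bounded interval, both the integral of
$\chi_k$ and the largest gap between points with $\chi_k=1$ tend to zero as
$k\to\infty$.

Let $U^0,\dots,U^S$ be continuous laws that coincide where $\phi=0$, and let
$v_1,\dots,v_S$ be distinct real numbers. Define
\begin{equation}\label{eq:G}
G_k=\sum_{r=0}^S\lambda_rU^r,\qquad
\lambda_r=\chi_k(e^{-v_rt}\phi)\quad(r\geq1),\qquad
\lambda_0=1-\sum_{r=1}^S\lambda_r .
\end{equation}
The teeth of comb $r$ move according to $\dot\phi=v_r\phi$. Below, $o(1)$
denotes a quantity that tends to zero as $k\to\infty$, uniformly over unit
solutions, with all other data fixed.

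\begin{lem}\label{lem:comb}
\begin{enumerate}
\item[(i)] Each $G_k$ is a continuous law, and $G_k$ is bounded on the unit ball
independently of $k$. Outside a set $O_k$ of times of measure $o(1)$, at most
one of $\lambda_1,\dots,\lambda_S$ is nonzero, so that \eqref{eq:G} is a convex
combination.
\item[(ii)] Let $h,\eta>0$ and suppose that
$\beta F\leq\beta U^r\leq\beta U^0$ for all $r$. Suppose also that at every
$(t,\xi)$ with $|\xi|\leq1$ and $|\phi|\geq h$, some $r\geq1$ satisfies
\begin{equation}\label{eq:trap}
w+\beta(U^r-F)<v_r\phi<w+\eta .
\end{equation}
Then, along every unit solution of $G_k$ on an interval $I'$,
\[
\int_{\{|\phi|\geq h\}}|\beta(G_k-F)|\,dt\leq2\eta|I'|+o(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $G_k=U^0+\sum_{r\geq1}\lambda_r(U^r-U^0)$. The law $U^r-U^0$ vanishes
where $\phi=0$, so it is $O(|\phi|)$, while the gradient of $\lambda_r$ in $\xi$
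is at most $2k^2/|\phi|$. Each product is therefore continuous and Lipschitz in
$\xi$. The scaling property and the bound are clear. If $\lambda_r$ and
$\lambda_{r'}$ are nonzero for distinct $r,r'\geq1$, then
$k(v_r-v_{r'})t/\ln2$ is within $2/k$ of an integer. Let $O_k$ be the set of
times at which this happens for some pair. Its measure is $O(1/k)$.

(ii) The conditions \eqref{eq:trap} are open and cover a compact set, and the
speed of unit solutions is bounded independently of $k$. Hence there is a
$\tau>0$, independent of $k$, with the following property. On any interval $E$
of length at most $\tau$ that contains a time with $|\phi|\geq h$, a single
index $r$ satisfies \eqref{eq:trap} throughout, and $e^{-v_rt}$ varies by at
most a factor $2$.

On such an interval put $s=e^{-v_rt}\phi$. Whenever $\chi_k(s)=1$, we have
\[
\beta G_k=\beta U^r+\sum_{r'\neq0,r}\lambda_{r'}\beta(U^{r'}-U^0)\leq\beta U^r ,
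\]
so $\dot s<0$ by the first inequality in \eqref{eq:trap}. Thus $s$ cannot pass
upwards through a point where $\chi_k=1$, and $\int_E\dot s\,dt\leq o(1)$. The
second inequality in \eqref{eq:trap} gives
\[
\dot s\geq e^{-v_rt}\bigl(\beta(G_k-F)-\eta\bigr),
\]
and $\beta(G_k-F)\geq0$ outside $O_k$. It follows that
$\int_E|\beta(G_k-F)|\,dt\leq2\eta|E|+o(1)$. Cut $I'$ into at most
$1+|I|/\tau$ intervals of length at most $\tau$, and sum over those that meet
$\{|\phi|\geq h\}$.
\end{proof}

Lemma~\ref{lem:comb} says nothing about the strip $|\phi|<h$, where a solution
could get stuck. We prevent this by reversing the sign of $\ell$ periodically.
Cut $I$ into consecutive \emph{blocks} of length $\sqrt h$, the last one
possibly shorter, and let $\sigma_h(t)$ be alternately $1$ and $-1$ on the
blocks.

\begin{lem}\label{lem:strip}
Fix $c>0$ and a modulus of continuity. Suppose that, on a subinterval of $I$, an
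absolutely continuous function $\phi$ satisfies
\[
\dot\phi=w+\sigma_h\mu+\nu ,
\]
where $w(t)$ has the given modulus, $|w|\leq c$, $\int|\nu|\,dt\leq ch$,
$0\leq\mu\leq c$, and $\mu=0$ whenever $|\phi|\geq h$. Then, uniformly over all
such functions,
\[
\int_{\{|\phi|<h\}}(\mu+|w|)\,dt\to0\qquad\text{as }h\to0 .
\]
\end{lem}

\begin{proof}
Let $\psi$ be $\phi$ minus the integral of $\nu$ from the initial time, and let
$h'=(c+1)h$. Then $\dot\psi=w+\sigma_h\mu$, and $|\phi|<h$ implies
$|\psi|\leq h'$. Fix $\alpha>0$ and cut the interval into at most $n_\alpha$
pieces on which $w$ varies by at most $\alpha$, with $n_\alpha$ independent of
$h$. On each piece, either $|w|\leq2\alpha$ throughout, or $|w|\geq\alpha$ with
a constant sign.

Intersect a piece of the first kind with a block. Integrating $\dot\psi$ between
the first and the last time at which $|\psi|\leq h'$ shows that $\int\mu\,dt$ is
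at most $2h'$ plus $2\alpha$ times the length of the intersection. Together,
these pieces contribute at most $2h'(|I|/\sqrt h+n_\alpha+1)+4\alpha|I|$.

On a piece of the second kind, assume by symmetry that $w\geq\alpha$. Outside
the strip $|\psi|\leq h'$ we have $\dot\psi\geq\alpha$. Hence, once $\psi$ has
been in the strip, it stays at or above $-h'$. Within time $3\sqrt h$, either
the piece ends or a whole block with $\sigma_h=1$ has elapsed. During that block
$\psi$ increases by at least $\alpha\sqrt h$, which exceeds $2h'$ for small $h$.
After that, $\psi$ remains above the strip. These pieces contribute at most
$6cn_\alpha\sqrt h$. Now let $h\to0$ and then $\alpha\to0$.
\end{proof}

\section{Finite time consensus}\label{sec:fin}

A \emph{relative output controller} on the graph has the form
\begin{equation}\label{eq:local}
u_i=g_i\bigl(t,(y_j-y_i)_{j\sim i}\bigr),\qquad t_0\leq t<T .
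\end{equation}
We require each $g_i$ to be continuous, and globally Lipschitz in the
measurements uniformly on compact subintervals of $[t_0,T)$. The closed loop
then has a unique solution, which extends continuously to $T$ if the cost is
finite. A \emph{relative prediction controller} is defined in the same way with
$z_j-z_i$ in place of $y_j-y_i$. For identical agents, a \emph{relative state
controller} is defined with $x_j-x_i$.

\begin{prob}\label{prob:fin}
For a given graph, find such a controller that achieves $y_1(T)=\dots=y_N(T)$
from every initial state, with a cost as close to $J^*$ as possible.
\end{prob}

We begin with an obstruction, which is present even on the complete graph.

\begin{lem}\label{lem:vol}
Suppose that $C_iB_i=0$ for all $i$. For any relative output controller, the
initial states from which output consensus is reached at time $T$ with finite
cost form a set of Lebesgue measure zero.
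\end{lem}

\begin{proof}
The closed loop is $\dot x=\bar Ax+\bar Bg(t,\bar Cx)$, with block diagonal
matrices that satisfy $\bar C\bar B=0$. Its divergence is
$\operatorname{tr}\bar A$ almost everywhere. By Liouville's formula, the flow up
to time $t<T$ multiplies volumes by $e^{(t-t_0)\operatorname{tr}\bar A}$, which
is bounded away from zero. Consider the initial states of norm at most $n$ from
which consensus is reached with cost at most $n$. Their solutions are uniformly
bounded and uniformly H\"older continuous with exponent $1/2$. At time $t$ they
lie in a fixed ball and satisfy $|y_2-y_1|\leq c\sqrt{T-t}$. The volume of that
region tends to zero as $t\to T$, so these initial states form a null set. Take
the union over all integers $n$.
\end{proof}

The following theorem is our main result. We write $\xi_0=\xi(t_0)$ for the
initial disagreement.

\begin{thm}\label{thm:main}
Let the agents be output controllable, let the graph be connected, and let
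$\eps>0$.
\begin{enumerate}
\item[(a)] There is a relative prediction controller that reaches output
consensus at time $T$ from every initial state, with
\begin{equation}\label{eq:ratio}
J\leq(1+\eps)J^* .
\end{equation}
\item[(b)] If $N\geq3$ and $C_iB_i\neq0$ for all $i$, there is a relative output
controller that reaches output consensus at time $T$ from every initial state,
with
\begin{equation}\label{eq:regret}
J\leq J^*+\eps|\xi_0|^2 .
\end{equation}
\end{enumerate}
\end{thm}

For identical agents, $z_j-z_i=Ce^{A(T-t)}(x_j-x_i)$. The controller in (a) is
then a relative state controller, and it is a relative output controller if
$\ker(C)$ is $A$-invariant. It thus uses the same kind of measurements as the
optimal law of~\cite{TH}, but only along the edges of the graph. In (b) it is
enough that each $C_iB_i$ has one nonzero entry.

The proof starts from the optimal law and removes measurements one step at a
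time. We return to the general system \eqref{eq:sys} on a compact interval $I$,
and refer to the owner of the input block $u_i$ as \emph{station} $i$. A law, or
a component of a law, \emph{uses} a linear space $\cM$ of row vectors if it
depends on $\xi$ only through the numbers $\ell\xi$, $\ell\in\cM$. If the rows
of a matrix $M$ span $\cM$, composition with the pseudoinverse of $M$ expresses
it as a Lipschitz function of $M\xi$. A law has the \emph{pattern} $(\cM_i)$ if
its $i$th component uses $\cM_i$ for every $i$.

In the next two proofs $0<h<1$, and $c$ denotes constants that do not depend on
$h$, $k$ or the solution. The first lemma lets one station pass everything it
measures to another.

\begin{lem}\label{lem:share}
Let $i\neq j$, and suppose that some $\ell\in\cM_i\cap\cM_j$ satisfies
$\ell\cB_j(t)\neq0$ for all $t\in I$. Let $F$ be a law such that $F_i$ uses
$\cM_i+\cM_j$ and $F_l$ uses $\cM_l$ for $l\neq i$. Then $F$ is a limit of laws
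with the pattern $(\cM_l)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}(ii) we may take $F$ continuous. Normalize $\ell$ and
use the notation \eqref{eq:phi}. Let the rows of $M_i$ and $M_j$ be orthonormal
bases of $\cM_i$ and $\cM_j$. Using a pseudoinverse as above, write
$F_i=f(t,M_i\xi,M_j\xi)$. Choose a continuous input vector $b(t)$, nonzero only
in block $j$, with $\beta b=1$.

\medskip\noindent\textbf{Step 1: Guesses and penalties.}
For a vector $q$, regard $|\phi|q$ as a guess of $M_j\xi$. Let $F^q$ be $F$ with
its $i$th component replaced by $f(t,M_i\xi,|\phi|q)$, and let
$\delta_q=\bigl|M_j\xi-|\phi|q\bigr|$. Then $|F^q-F|\leq L\delta_q$, where $L$
is a Lipschitz constant of $f$. Put $K=1+L\max_I|\beta|$ and
\[
U[q]=F^q+K\delta_q\,b .
\]
Station $i$ acts on the guess, while station $j$ pushes $\phi$ upwards in
proportion to its error. Since both stations measure $\phi$, the law $U[q]$ has
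the pattern $(\cM_l)$. Moreover, with $c$ independent of $q$,
\[
\beta(U[q]-F)\geq\delta_q,\qquad |U[q]-F|\leq c\delta_q,\qquad
|U[q]-U[0]|\leq c|q||\phi| .
\]
By the last inequality there is a $K'>0$, independent of $h$, such that
$U^0=U[0]+(K'/h)|\phi|b$ satisfies $\beta U[q]\leq\beta U^0$ whenever
$|q|\leq1/h$. If $U$ is $U^0$ or one of these $U[q]$, then on the unit ball
\begin{equation}\label{eq:cone}
|U-F|\leq c\,\beta(U-F),\qquad |U-F|\leq c\,(1+|\phi|/h).
\end{equation}
Both inequalities are preserved under convex combinations.

\medskip\noindent\textbf{Step 2: The combs.}
Take $\eta=h^2$. At a point with $|\xi|\leq1$ and $|\phi|\geq h$, consider
\[
q=M_j\xi/|\phi|,\qquad v=(w+\eta/2)/\phi .
\]
Then $|q|\leq1/h$, $|v|\leq c/h$, and $U[q]=F$ at that point. Hence both
inequalities in \eqref{eq:trap} hold for this pair with margin $\eta/2$. Choose
a sufficiently fine finite net $(q_r,v_r)$ in the set
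$\{|q|\leq1/h,\ |v|\leq c/h\}$, with distinct $v_r$, and put $U^r=U[q_r]$. These
laws coincide with $U^0$ where $\phi=0$, and all the hypotheses of
Lemma~\ref{lem:comb} hold.

Let $G_k^+$ be the law \eqref{eq:G}, and let $G_k^-$ be obtained by the same
construction from $-\ell$. Let $G$ equal $G_k^+$ where $\sigma_h=1$ and $G_k^-$
where $\sigma_h=-1$. The laws $U^r$ differ only in the blocks $i$ and $j$, and
the weights $\lambda_r$ depend only on $(t,\phi)$. Thus $G$ has the pattern
$(\cM_l)$.

\medskip\noindent\textbf{Step 3: The error.}
Consider a unit solution of $G$ and put $\Delta=G-F$. Let $O_k$ be the union of
the exceptional sets of $G_k^+$ and $G_k^-$. Outside $O_k$, \eqref{eq:cone}
gives
\begin{equation}\label{eq:cone2}
|\Delta|\leq c\,\sigma_h\beta\Delta,\qquad |\Delta|\leq c\,(1+|\phi|/h).
\end{equation}
In particular $|\Delta|^2\leq(c/h)|\beta\Delta|$ there.
Lemma~\ref{lem:comb}(ii), applied on each of the time blocks, gives
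\[
\int_{\{|\phi|\geq h\}}|\beta\Delta|\,dt\leq2h^2|I|+o(1).
\]
The set $O_k$ contributes $o(1)$ to the integrals of $|\beta\Delta|$ and
$|\Delta|^2$. Let $\Omega$ be the set of times outside $O_k$ at which
$|\phi|<h$. Fixing $k=k(h)$ large enough, we obtain
\begin{equation}\label{eq:outside}
\int_{\Omega^{\mathrm c}}\bigl(|\beta\Delta|+|\Delta|^2\bigr)\,dt\leq ch .
\end{equation}

Let $\mu=\sigma_h\beta\Delta$ on $\Omega$ and $\mu=0$ elsewhere, and let
$\nu=\beta\Delta-\sigma_h\mu$. Then $\dot\phi=w+\sigma_h\mu+\nu$ and
$\int|\nu|\,dt\leq ch$. By \eqref{eq:cone2}, $0\leq\mu\leq c$ and
$|\Delta|^2\leq c\mu$ on $\Omega$. It follows that $\int|\Delta|^2dt\leq c$, so
$\xi$ is H\"older continuous with a constant independent of $h$. Hence
$w(t,\xi(t))$ is bounded and has a modulus of continuity independent of $h$.
Lemma~\ref{lem:strip} now gives $\int\mu\,dt\to0$ as $h\to0$. Together with
\eqref{eq:outside}, this shows that $\int|\Delta|^2dt\to0$ uniformly over unit
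solutions. Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

The second lemma takes the place of an observer. It reads the derivative of
$\phi$ from the speed of the comb that traps it.

\begin{lem}\label{lem:diff}
Let $\cB$ be constant, $\ell\in\cM$ and $\beta=\ell\cB\neq0$. Suppose that the
law $F$ uses $\cM+\R\ell\cA$ and that $\beta F$ uses $\cM$. Then $F$ is a limit
of laws that use $\cM$.
\end{lem}

\begin{proof}
We may assume that $F$ is continuous, $|\ell|=1$ and $\ell\cA\notin\cM$. Let the
rows of $M$ be a basis of $\cM$. Then $M\xi$ and $\ell\cA\xi$ are independent
coordinates, and $w-\ell\cA\xi=\beta F$ is a Lipschitz function of $M\xi$. We
can therefore write $F=f(t,M\xi,w)$, where $f$ is continuous, is Lipschitz and
has the scaling property in its last two arguments, and $\beta f$ does not
depend on the last argument.

Choose $b$ with $\beta b=1$ and put
\[
U^0=f(t,M\xi,0)+h|\phi|b,\qquad U^r=f(t,M\xi,v_r\phi)\quad(r\geq1).
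\]
These laws use $\cM$ and coincide where $\phi=0$, and
$\beta F=\beta U^r\leq\beta U^0$ for $r\geq1$. Take $\eta=h^3$, and let the
$v_r$ form a grid in $[-c/h,c/h]$ so fine that the hypothesis \eqref{eq:trap}
holds. The law $G_k$ in \eqref{eq:G} uses $\cM$. Along its unit solutions,
\[
\dot\phi=w+h|\phi|\lambda_0 ,
\]
and Lemma~\ref{lem:comb}(ii) gives
\begin{equation}\label{eq:l0}
\int_{\{|\phi|\geq h\}}|\lambda_0|\,dt\leq2h|I|+o(1).
\end{equation}

Next we show that a comb with the wrong speed is seldom active: for $r\geq1$,
\begin{equation}\label{eq:lr}
\int_{\{|w-v_r\phi|\geq3h\}}\lambda_r\,dt=o(1).
\end{equation}
Cut the time interval into pieces on which $w-v_r\phi$ varies by at most $h$.
Their number can be bounded independently of $k$. On a piece $E$ that meets the
domain of integration, $w-v_r\phi$ has constant sign and absolute value at least
$2h$. Outside $O_k$ we have $0\leq\lambda_0\leq1$. Hence the derivative of
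$s=e^{-v_rt}\phi$ has constant sign on $E\setminus O_k$, and
$|\dot s|\geq he^{-v_rt}$ there. On the other hand,
$\int_E\chi_k(s)\dot s\,dt$ is an integral of $\chi_k$ over a bounded interval,
so it is $o(1)$. Since $O_k$ contributes $o(1)$, we get
$\int_E\lambda_r\,dt=o(1)$. This proves \eqref{eq:lr}.

Outside $O_k$, convexity and the Lipschitz property of $f$ give
\[
|G_k-F|^2\leq c\lambda_0(|w|+h)^2+c\sum_{r\geq1}\lambda_r|w-v_r\phi|^2 .
\]
By \eqref{eq:l0}, \eqref{eq:lr} and $|w|\leq c$, for $k=k(h)$ large enough,
\[
\int|G_k-F|^2dt\leq ch+c\int_{\{|\phi|<h\}}|w|\,dt .
\]
The right-hand side is bounded, so $w(t,\xi(t))$ again has a modulus of
continuity independent of $h$. For large $k$, the function
$\nu=h|\phi|\lambda_0$ satisfies $\int|\nu|\,dt\leq ch$. By
Lemma~\ref{lem:strip} with $\mu=0$, the right-hand side tends to zero as
$h\to0$. Now apply Lemma~\ref{lem:basic}(i).
\end{proof}

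We say that station $j$ \emph{signals to} station $i$ if some
$\ell\in\cM_i\cap\cM_j$ satisfies $\ell\cB_j(t)\neq0$ on $I$.

\begin{thm}\label{thm:approx}
Suppose that the directed graph of this relation is strongly connected, and let
$\cM=\sum_i\cM_i$.
\begin{enumerate}
\item[(a)] Every law that uses $\cM$ is a limit of laws with the pattern
$(\cM_i)$.
\item[(b)] Suppose in addition that $\cB$ is constant, that
$\{\ell\cB:\ell\in\cM\}$ has dimension at least two, and that \eqref{eq:sys} is
observable from $\cM$. Then every law is a limit of laws with the pattern
$(\cM_i)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) If $j$ signals to $i$, then by Lemma~\ref{lem:share} the closure of the set
of laws with a given pattern does not change when $\cM_i$ is replaced by
$\cM_i+\cM_j$. Such a replacement destroys no arc. By strong connectivity,
finitely many replacements turn every $\cM_i$ into $\cM$.

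(b) Let $\cM'\supseteq\cM$ have the largest dimension among the spaces for which
every law that uses $\cM'$ is a limit of laws that use $\cM$. Take $\ell\in\cM'$
with $\beta=\ell\cB\neq0$. By the dimension assumption, there is an
$\ell'\in\cM$ such that $\ell'\cB$ does not vanish on $\ker\beta$.

Choose $b$ with $\beta b=1$, and split the whole input space as
$\R b\oplus\ker\beta$. Regard the two parts as two new stations, which measure
$\cM'$ and $\cM'+\R\ell\cA$, respectively. The second station signals to the
first through $\ell'$. By Lemma~\ref{lem:share}, every law that uses
$\cM'+\R\ell\cA$ is a limit of laws $F$ that use this space and for which
$\beta F$ uses $\cM'$. By Lemma~\ref{lem:diff}, these are limits of laws that
use $\cM'$. Maximality now gives $\ell\cA\in\cM'$.

The vectors $\ell\in\cM'$ with $\ell\cB\neq0$ span $\cM'$, so
$\cM'\cA\subseteq\cM'$. By observability, $\cM'$ contains all row vectors. The
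claim follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Compact intervals.}
We show that, on any compact interval $I\subset[t_0,T)$, the optimal law
\eqref{eq:opt} is a limit of laws that use only the permitted measurements.

For (a), the system is \eqref{eq:zeta}, and $\cM_i$ is spanned by the components
of $z_j-z_i$, $j\sim i$. As the graph is connected, $\sum_i\cM_i$ contains all
linear functions of $\zeta$. Fix a nonzero $\gamma\in\R^p$. For neighbors $i$
and $j$, the function $\gamma^\top(z_j-z_i)$ is measured by both, and $u_j$
enters its derivative through $\gamma^\top H_j(t)$. This row vector is analytic
and, by output controllability, not identically zero. So there are only finitely
many times in $I$ at which one of these vectors vanishes. By
Lemma~\ref{lem:basic}(ii), we may replace the optimal law by one that is zero on
small intervals around these times. Theorem~\ref{thm:approx}(a) applies on the
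remaining intervals, and Lemma~\ref{lem:basic}(iii) joins the pieces.

For (b), the system is the disagreement system \eqref{eq:sys}, and $\cM_i$ is
spanned by the components of $y_j-y_i$, $j\sim i$. The system is observable from
$\sum_i\cM_i$. Choose $\gamma$ outside finitely many proper subspaces, so that
$\gamma^\top C_jB_j\neq0$ for all $j$. Neighbors then signal to each other
through $\gamma^\top(y_j-y_i)$. The input $u_2$ enters the derivative of
$\gamma^\top(y_2-y_1)$ but not that of $\gamma^\top(y_3-y_1)$, and the reverse
holds for $u_3$. Hence the dimension condition holds, and
Theorem~\ref{thm:approx}(b) applies.

In both cases, by Lemma~\ref{lem:basic}(ii), the approximating laws can be taken
continuous and zero near the endpoints of $I$.

\medskip\noindent\textbf{Step 2: The whole horizon.}
Let $X$ denote $\zeta$ in case (a) and $\xi$ in case (b). Put
$t_n=T-2^{-n}(T-t_0)$ and $V_n=V(t_n,\zeta(t_n))$. The quantity
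\[
\int_{t_n}^{t_{n+1}}u^\top Ru\,dt+V_{n+1}
\]
is a continuous quadratic form in $X(t_n)$ and $u\in L^2(t_n,t_{n+1})$, and it
equals $V_n$ under the optimal law. Given $\eps_n>0$, Step~1 therefore provides
a law on $[t_n,t_{n+1}]$ under which it is at most $V_n+\eps_n|X(t_n)|^2$, for
all $X(t_n)$. Placed one after another, these laws form a controller of the
required kind.

Let $J_n=\int_{t_0}^{t_n}u^\top Ru\,dt+V_n$ and $X_0=X(t_0)$. There is a $c$,
depending only on the agents, the weights and the horizon, such that
\[
J_0=J^*\leq c|X_0|^2,\qquad |X(t_n)|^2\leq c\,(|X_0|^2+J_n).
\]
Hence $|X_0|^2+J_{n+1}\leq(1+c\eps_n)(|X_0|^2+J_n)$. Given $\eps'>0$, we can
take $\sum_n\eps_n$ so small that
\[
J_n\leq J^*+\eps'|X_0|^2\qquad\text{for all }n .
\]
The total cost obeys the same bound, so the solution extends to $T$. Since $V_n$
is bounded and $\cW(t_n)\to0$, we get $\zeta(T)=0$. Taking $\eps'=\eps$ proves
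(b). For (a), use $|\zeta(t_0)|^2\leq\|\cW(t_0)\|J^*$ and take
$\eps'=\eps/\|\cW(t_0)\|$.
\end{proof}

For identical agents, relative outputs are thus either nearly optimal or unable
to solve the problem at any cost.

\begin{cor}
For $N\geq3$ identical output controllable agents, the following are equivalent.
\begin{enumerate}
\item[(i)] The graph is connected and $CB\neq0$.
\item[(ii)] For every $\eps>0$, some relative output controller reaches output
consensus at time $T$ and satisfies \eqref{eq:regret} from every initial state.
\item[(iii)] Some relative output controller reaches output consensus at time
$T$ with finite cost from every initial state.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:main}(b) shows that (i) implies (ii), and (ii) clearly implies
(iii). Assume (iii). Then $CB\neq0$ by Lemma~\ref{lem:vol}. If the graph were
disconnected, we could add a vector $v$ with $Ce^{A(T-t_0)}v\neq0$ to all
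initial states in one component. This changes no input and shifts the final
outputs of that component only, which contradicts (iii).
\end{proof}

We end the section by showing that $\eps>0$, the lack of smoothness, and the
assumption $N\geq3$ cannot be removed from Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
Consider identical agents, and controllers that reach output consensus at time
$T$ from every initial state.
\begin{enumerate}
\item[(i)] If the graph is not complete, no relative state controller has
$J=J^*$ for all initial states. Moreover, if $\eps$ is small enough, none that
is continuously differentiable in the measurements satisfies \eqref{eq:ratio} or
\eqref{eq:regret} for all initial states.
\item[(ii)] There is a system of two agents with $CB\neq0$ such that, if $\eps$
is small enough, no relative output controller satisfies \eqref{eq:regret} for
all initial states.
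\end{enumerate}
\end{prop}

\begin{proof}
Since $J^*\leq c|\xi_0|^2$, it suffices to consider \eqref{eq:regret}. Applied
to the initial state $0$, this bound forces the controller to vanish when all
measurements are zero.

(i) Write \eqref{eq:optid} as $u=K^*(t)x$, and let $\Phi^*(t)$ be its closed
loop transition matrix, which is invertible for $t<T$. An optimal controller
must agree with $K^*(t)x$ along all optimal solutions, and hence everywhere. But
if $i\neq j$ are not neighbors, then $u_i$ cannot depend on $x_j$, whereas the
analytic block $K^*_{ij}$ is not identically zero.

Now let a continuously differentiable controller satisfy \eqref{eq:regret}. Let
$K(t)$ be its derivative at $x=0$ and $\Phi(t)$ the transition matrix of the
linearized closed loop. Fix $t_1\in(t_0,T)$. Applying \eqref{eq:pyth} to initial
states that tend to zero gives $K\Phi-K^*\Phi^*=O(\sqrt\eps)$ in
$L^2(t_0,t_1)$. By variation of constants, $\Phi-\Phi^*=O(\sqrt\eps)$ uniformly
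on $[t_0,t_1]$. The constants do not depend on the controller. For small $\eps$
it follows that
\[
K-K^*=\bigl(K\Phi-K^*\Phi^*+K^*(\Phi^*-\Phi)\bigr)\Phi^{-1}=O(\sqrt\eps)
\quad\text{in }L^2(t_0,t_1).
\]
Since $K_{ij}=0$, this bounds $\eps$ from below.

(ii) Take $t_0=0$, $T=1$ and
\[
A=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad
B=C^\top=\begin{bmatrix}1\\0\end{bmatrix},\qquad
x_2(0)-x_1(0)=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The difference $\phi=y_2-y_1$ satisfies $\dot\phi=e^t+g(t,\phi)$ with
$g(t,0)=0$, so $\phi\geq0$. The optimal inputs are constant and give
$\phi^*(t)=e^t-1-(e-1)t$, which is negative on $(0,1)$. Hence $J(u-u^*)$ has a
positive lower bound that is independent of the controller, and \eqref{eq:pyth}
gives the claim.
\end{proof}

\section{Extension to the asymptotic consensus problem}\label{sec:inf}

We turn to the infinite horizon, where we also allow a penalty on the
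disagreement. Output controllability is no longer assumed.

\begin{prob}\label{prob:inf}
Given a graph and a positive semidefinite matrix $Q$, find a controller of the
form \eqref{eq:local} on $[t_0,\infty)$ such that $y_i-y_j\to0$ for all $i,j$,
with the cost
\[
J_\infty=\int_{t_0}^\infty\bigl(u^\top Ru+\xi^\top Q\xi\bigr)\,dt
\]
as small as possible.
\end{prob}

Let $J_\infty^*$ be the infimum of $J_\infty$ over all inputs that achieve
asymptotic output consensus from the given initial state. The case $Q=0$ is the
asymptotic problem of~\cite{TH}, where an observer on the complete graph is
proposed if $\ker(C)$ is not $A$-invariant. Under the assumptions below, one can
come arbitrarily close to $J_\infty^*$ with neither.

\begin{thm}\label{thm:inf}
Let $N\geq3$ and let the graph be connected. Suppose that $(A_i,B_i)$ is
stabilizable and $C_iB_i\neq0$ for all $i$. For every $\eps>0$ there is a
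relative output controller, continuous, periodic in time and globally Lipschitz
in the measurements, under which the outputs reach consensus exponentially and
\[
J_\infty\leq J_\infty^*+\eps|\xi_0|^2
\]
for every initial state.
\end{thm}

\begin{proof}
The pair $(\cA,\cB)$ is a quotient of a stabilizable pair, so it is
stabilizable. For $\delta>0$, let $V_\delta(\xi)=\xi^\top P_\delta\xi$ be the
value of the regulator problem with the weights $R$ and $Q+\delta I$, and let
$F_\delta$ be its optimal linear feedback. The matrices $P_\delta$ are positive
definite and decrease to a limit $P$ as $\delta\downarrow0$.

Consider any input with finite cost that achieves asymptotic output consensus.
By observability,
\[
|\xi(t)|^2\leq c\int_t^{t+1}\Bigl(|u|^2+\sum_i|y_i-y_1|^2\Bigr)ds\to0 .
\]
By dynamic programming,
\[
V_\delta(\xi_0)\leq\int_{t_0}^t\bigl(u^\top Ru+\xi^\top Q\xi+\delta|\xi|^2\bigr)ds
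+V_\delta(\xi(t)).
\]
Letting $\delta\to0$ and then $t\to\infty$ shows that
$\xi_0^\top P\xi_0\leq J_\infty^*$. We may thus fix $\delta$ such that
$V_\delta(\xi_0)\leq J_\infty^*+\eps|\xi_0|^2$ for all $\xi_0$.

On $I=[t_0,t_0+1]$, the law $F_\delta$ gives, for some $\rho>0$,
\[
\int_I\bigl(u^\top Ru+\xi^\top Q\xi\bigr)dt+V_\delta(\xi(t_0+1))
=V_\delta(\xi_0)-\delta\int_I|\xi|^2dt
\leq V_\delta(\xi_0)-2\rho|\xi_0|^2 .
\]
The hypotheses of Theorem~\ref{thm:approx}(b) were verified in the proof of
Theorem~\ref{thm:main} without using output controllability. Hence there is a
continuous law of the form \eqref{eq:local}, zero near the endpoints of $I$,
under which the left-hand side is at most $V_\delta(\xi_0)-\rho|\xi_0|^2$ for
all $\xi_0$. Extend this law periodically. Then $V_\delta$ decreases
geometrically from period to period, and since the law is Lipschitz, $\xi\to0$
exponentially. Summing over the periods gives $J_\infty\leq V_\delta(\xi_0)$.
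\end{proof}

No assumption is made on the zeros of the agents or on eigenvalues on the
imaginary axis. If $Q$ is positive definite, then $J_\infty^*\geq c|\xi_0|^2$
for some $c>0$, and the theorem yields the factor $1+\eps$. For identical agents
that measure relative states, one takes $C=I$, and the condition $CB\neq0$
becomes $B\neq0$.

\end{document}
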